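# Nearly Optimal Sample Complexity for Stochastic Equilibrium Problems with Pseudomonotone, Mean-Square Lipschitz Samples: Application to Expected Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a stochastic equilibrium problem on a compact convex subset of $\mathbb{R}^N$ in which each sampled bifunction is pseudomonotone. The expected bifunction need not be pseudomonotone or have a Minty solution. We assume that the stochastic subgradient has bounded second moment and is Lipschitz in mean square, and that each observation reveals the whole sampled bifunction. We prove that the best worst-case equilibrium gap attainable from $n$ samples is $\min\{\sqrt{N/n},\,n^{-1/4}\}$, up to logarithmic factors. In particular, about $\epsilon^{-4}$ samples suffice in every dimension. Without pseudomonotonicity, order $N\epsilon^{-2}$ samples are necessary. The lower bounds hold for all estimators on a suitable constraint set. The estimator attaining the upper bound does not run in polynomial time. If the samples are almost surely bounded and Lipschitz, we also show that every solution of a Tikhonov-regularized sample average problem attains the dimension-free rate. This applies to all stationary points of regularized empirical risks with smooth pseudoconvex losses.

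**Keywords** expected risk minimization · minimax lower bound · pseudomonotone bifunction · sample complexity · stochastic equilibrium problem · stochastic variational inequality

**Mathematics Subject Classification** 65K15 · 90C15 · 90C26 · 90C33

## 1 Introduction

Stochastic equilibrium problems include stochastic variational inequalities, stochastic Nash games, and the first-order conditions of expected risk minimization. A basic question is how many samples are needed to obtain an approximate equilibrium.

Two kinds of answer are available. The first imposes structure on the *expected* problem, such as monotonicity [12], pseudomonotonicity [10], or a Minty-type condition [1]. The resulting bounds do not depend on the dimension $N$. The second uses uniform convergence of sample averages [19]. It needs no monotonicity, but its sample size grows with $N$.

Iiduka [9] considered another hypothesis: each *sample* is pseudomonotone. This can often be checked from the model without knowing the data distribution. Building on the most violated constraint method of Iusem and Sosa [11], he proposed a stochastic projection method with a constant step size. Its analysis needs a point satisfying all the sampled constraints. Theorem 3.1(ii) of [9] asserts that pseudomonotone samples on a bounded set suffice, but Example 2.2 below shows that they do not. The difficulty is that averaging destroys pseudomonotonicity. In fact, every continuous operator is an expectation of pseudomonotone operators (Example 2.1). The corresponding obstacle for quasiconvex losses is noted in [7].

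This leaves open whether pseudomonotonicity of the samples helps at all. We answer this question under the second-moment and mean-square Lipschitz conditions that are standard in variance-reduced stochastic optimization [2, 5]. With the constants normalized, the worst-case number of samples needed for an equilibrium gap $\epsilon$ is as follows, up to logarithmic factors.

| Samples | Necessary and sufficient sample size |
|---|---|
| No monotonicity assumption | $N\epsilon^{-2}$ |
| Pseudomonotone | $\min\{N,\epsilon^{-2}\}\,\epsilon^{-2}$ |

Thus pseudomonotone samples remove the dependence on dimension, but they do not give the dimension-free rate $n^{-1/2}$ of convex stochastic optimization. To our knowledge, both bounds in the second row are new. The exponent 4 also occurs in [1, 10], whose hypotheses on the expected operator are unavailable here.

For the upper bound, we show that a solution of the regularized problem can be reconstructed to distance $r$ from $O(\lambda^{-2}r^{-2})$ of the samples, where $\lambda$ is the regularization parameter. The noise varies by only $O(r)$ at that distance, so all scales contribute equally to the error. The argument draws on the perceptron bound [17], sample compression [14], chaining [4], and the median of means [16].

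For the lower bound, we place the equilibria at the end of an exponentially long path and let each sample reveal a few of its edges. Long paths of this kind originate in [8, 13], and their combination with error-correcting codes appears in [18]. Revealing information with probability $p$ and rescaling by $1/p$ is an idea used in [2]. The additional step here makes each sample pseudomonotone without disclosing the unobserved edges.

Section 2 states the problem. Section 3 gives the estimator and proves the upper and lower bounds. Section 4 treats regularized sample averages and expected risk minimization. Section 5 lists the remaining questions.

## 2 Mathematical preliminaries

### 2.1 Notation and definitions

We use the Euclidean inner product and norm, and put $t_+:=\max\{t,0\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The projection onto a nonempty closed convex set $H$ satisfies

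$$\|P_H(w)-x\|^2\le\|w-x\|^2-\|w-P_H(w)\|^2\qquad(x\in H).\tag{1}$$

A bifunction $F$ is *pseudomonotone* on $C$ if $F(x,y)\ge0$ implies $F(y,x)\le0$ for $x,y\in C$. An operator $A$ is pseudomonotone if $\langle A(x),y-x\rangle$ is. The product of a positive function and a monotone operator is pseudomonotone.

We need the following standard form of the median of means.

**Lemma 2.1** *Let $t\ge1$, and let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$ with $\mathbb{E}\|Z\|^2\le\sigma^2$. There is an estimate, depending only on the $Z_i$, $\sigma$, and $t$, that is within $26\sigma\sqrt{t/n}$ of $\mathbb{E}Z$ with probability at least $1-e^{-t}$.*

*Proof* Put $b:=\lceil8t\rceil\le 9t$. If $b>n$, return $0$. Otherwise, form $b$ disjoint groups of size $\lfloor n/b\rfloor$ and put $r:=2\sigma\sqrt{2b/n}$. Each group mean is within $r$ of $\mathbb{E}Z$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-e^{-b/8}$. Return a group mean that is within $2r$ of more than half of the group means, or $0$ if there is none. On the preceding event, the error is at most $3r$. □

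### 2.2 Stochastic equilibrium problem with examples

**Assumption 2.1**

- **(A1)** $C\subset\mathbb{R}^N$ is nonempty, compact, and convex, with diameter at most $D$.
- **(A2)** $F(x,x;\xi)=0$, $F(x,\cdot\,;\xi)$ is convex, and $f(x,y):=\mathbb{E}[F(x,y;\xi)]$ is well defined. There is a stochastic subgradient $A(x;\xi)$, continuous in $x$ and measurable in $\xi$, such that $F(x,y;\xi)\ge\langle A(x;\xi),y-x\rangle$ for $x,y\in C$.
- **(A3)** For all $x,y\in C$,
$$\mathbb{E}\|A(x;\xi)\|^2\le M^2,\qquad \mathbb{E}\|A(x;\xi)-A(y;\xi)\|^2\le \frac{M^2}{D^2}\|x-y\|^2.$$
- **(A4)** $F(\cdot,\cdot\,;\xi)$ is pseudomonotone on $C$ for almost every $\xi$.

**Problem 2.1** *Given $C$, $M$, $D$, and independent samples of $F(\cdot,\cdot\,;\xi)$ and its subgradient $A(\cdot\,;\xi)$, find $x\in C$ for which*

$$\operatorname{gap}(x):=\sup_{y\in C}\,[-f(x,y)]$$

*is small.*

The zeros of the gap form the solution set $\mathrm{EP}(C,f)$. Each sampled function is available on all of $C$. The inner maximization in [9, Algorithm 1] also uses global access to a sample.

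Define

$$\bar A(x):=\mathbb{E}[A(x;\xi)],\qquad g(x):=\max_{y\in C}\langle\bar A(x),x-y\rangle .$$

Then $0\le\operatorname{gap}\le g$. The two functions coincide for a variational inequality, that is, when $F(x,y;\xi)=\langle A(x;\xi),y-x\rangle$. Moreover, (A2) and (A4) make $A(\cdot\,;\xi)$ pseudomonotone:

$$\langle A(x;\xi),y-x\rangle\ge0\ \Rightarrow\ F(x,y;\xi)\ge0\ \Rightarrow\ F(y,x;\xi)\le0\ \Rightarrow\ \langle A(y;\xi),x-y\rangle\le0 .$$

In the algorithm and proofs, we translate and rescale so that $0\in C$ and $M=D=1$. Then $\bar A$ is 1-Lipschitz, $g$ is 2-Lipschitz, and $g\le1$.

**Example 2.1** Let $G\colon C\to\mathbb{R}^N$ be any continuous operator, and let $\zeta$ be uniform on the unit sphere. The operator

$$A(x;\zeta):=\bigl(1+2N\langle\zeta,G(x)\rangle_+\bigr)\zeta\tag{2}$$

is a positive multiple of a constant operator, so it is pseudomonotone. Symmetry and $\mathbb{E}[\zeta\zeta^\top]=I/N$ give $\mathbb{E}[A(x;\zeta)]=G(x)$ and

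$$\mathbb{E}\|A(x;\zeta)\|^2\le2+8N\|G(x)\|^2,\qquad \mathbb{E}\|A(x;\zeta)-A(y;\zeta)\|^2\le4N\|G(x)-G(y)\|^2.\tag{3}$$

Hence (A4) restricts the expected operator only in combination with (A3).

**Example 2.2** Let $C=[-1,1]$, let $\xi=\pm1$ with equal probabilities, and let $F(x,y;\xi)=(x-\xi)(y-x)$. Each sample is strictly pseudomonotone, and $\mathrm{EP}(C,f)=\{0\}$. With exact inner maximization and step size $\alpha\in(0,2)$, Algorithm 1 of [9] selects $v_n=(w_n+\xi_n)/2$ and gives

$$w_{n+1}=\Bigl(1-\frac\alpha2\Bigr)w_n+\frac\alpha2\,\xi_n .$$

This bounded sequence never converges to $0$, so it has a nonzero accumulation point. Parts (ii) and (iii) of [9, Theorem 3.1] therefore need an additional hypothesis.

## 3 Multiscale sampled projection method

### 3.1 Algorithm

For $w\in C$ and $\gamma>0$, define the closed convex set

$$H(w,\gamma;\xi):=\{y\in C:\ \langle A(v;\xi),y-v\rangle\le0\ \text{ for all }v\in C\text{ with }\|v-w\|<\gamma\}.$$

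Given $\xi_1,\dots,\xi_n$, a *move of size $\gamma\le1$* replaces $w$ by one of the $n+2$ points

$$w,\qquad(1-\gamma)w,\qquad P_{H(w,\gamma;\xi_i)}(w)\quad(1\le i\le n).$$

Projection onto an empty set is interpreted as leaving $w$ unchanged. Set

$$\lambda:=\Bigl(\frac{\log^3n}{n}\Bigr)^{1/4},\quad \tau:=6\sqrt{\frac{\log n}{n}},\quad J:=\Bigl\lfloor\log_2\frac{\lambda}{4\tau}\Bigr\rfloor,\quad \gamma_k:=\frac{\lambda4^{-k}}{16},\quad \ell_k:=\Bigl\lceil\frac{1024\cdot4^k}{\lambda^2}\Bigr\rceil.\tag{4}$$

We take $n$ larger than an absolute constant, so that $\lambda\le1$ and $J\ge1$. For smaller $n\ge2$, our upper bounds hold at every point of $C$.

> **Algorithm 1** (uses $2n$ samples)
>
> 1. Put $W_0:=\{0\}$. For $1\le k\le J$, let $W_k$ consist of all points obtained from $W_{k-1}$ by $\ell_k$ moves of size $\gamma_k$.
> 2. Call $(w,w')\in W_{k-1}\times W_k$ a *link of level $k$* if $\|w-w'\|\le3\cdot2^{-k}$. A *chain* is a sequence $(w_0,\dots,w_J)$ in which each $(w_{k-1},w_k)$ is a link of level $k$.
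> 3. Apply Lemma 2.1 with the samples $\xi_{n+1},\dots,\xi_{2n}$. Estimate $\bar A(0)$ using $\sigma=1$ and $t_0:=1+2\log n$. For every link of level $k$, estimate $\bar A(w')-\bar A(w)$ using $\sigma=3\cdot2^{-k}$ and $t_k:=\log(|W_{k-1}||W_k|)+k+2\log n$.
> 4. For each chain, let $\hat a$ be the sum of the estimate at $0$ and the estimates along its links. Its score is $\max_{y\in C}\langle\hat a,w_J-y\rangle$.
> 5. Return the endpoint $\hat w_n$ of a chain with least score.

The *net version* of Algorithm 1 takes $J:=\lceil\log_2n\rceil$ and replaces $W_k$, for $k\ge1$, by a maximal $2^{-k}$-separated subset of $C$ containing $0$. In both versions $(0,\dots,0)$ is a chain, so the output is defined.

### 3.2 Convergence rate analysis of Algorithm 1

The first lemma is the only place where pseudomonotonicity is used in the upper bounds. It turns an inequality at an unknown point $x$ into progress by a move that does not depend on $x$.

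**Lemma 3.1** *Let $A=A(\cdot\,;\xi)$ be pseudomonotone on $C$, and let $x,w\in C$ and $\gamma>0$ satisfy $\langle A(x),w-x\rangle>\gamma\|A(x)\|$. Then $H:=H(w,\gamma;\xi)$ contains $x$, and*

$$\|P_H(w)-x\|^2\le\|w-x\|^2-\gamma^2.$$

*Proof* If $v\in C$ and $\|v-w\|<\gamma$, then $\langle A(x),v-x\rangle>0$. The contrapositive of pseudomonotonicity gives

$$\langle A(v),x-v\rangle<0.\tag{5}$$

Thus $x\in H$.

Suppose that $y\in H$ and $\|y-w\|<\gamma$. For small $t>0$, the point $v:=y+t(x-y)$ also satisfies $\|v-w\|<\gamma$. Since $y-v=-\frac{t}{1-t}(x-v)$, inequality (5) gives $\langle A(v),y-v\rangle>0$. This contradicts $y\in H$. Hence $\|w-P_H(w)\|\ge\gamma$, and (1) applies. □

For nonempty $I\subset\{1,\dots,n\}$, write $A_I(x):=|I|^{-1}\sum_{i\in I}A(x;\xi_i)$.

**Lemma 3.2** *Suppose that the sampled operators are pseudomonotone, and that $x\in C$ and $I$ satisfy*

$$\frac1{|I|}\sum_{i\in I}\|A(x;\xi_i)\|\le4,\qquad \langle A_I(x)+\lambda x,y-x\rangle\ge-\tau\|y-x\|\quad(y\in C).\tag{6}$$

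*Then some sequence of moves in step 1 produces a chain with $\|w_k-x\|\le2^{-k}$ for $0\le k\le J$.*

*Proof* We have $\|w_0-x\|\le1$. Let $1\le k\le J$, and let $w\in C$ satisfy $\rho:=\|w-x\|>2^{-k}$. We claim that some move of size $\gamma_k$ reduces $\rho^2$ by at least $\gamma_k^2$.

If $\langle w,w-x\rangle\ge\rho^2/2$, then $\|w\|\le1$ and $\rho^2\ge2\gamma_k$ give

$$\|(1-\gamma_k)w-x\|^2\le\rho^2-\gamma_k\rho^2+\gamma_k^2\le\rho^2-\gamma_k^2.$$

Otherwise $\langle x,w-x\rangle<-\rho^2/2$. Since $\tau\le\lambda2^{-J}/4\le\lambda\rho/4$, condition (6) gives

$$\langle A_I(x),w-x\rangle>\frac{\lambda\rho^2}{2}-\tau\rho\ge\frac{\lambda\rho^2}{4}>4\gamma_k\ge\frac{\gamma_k}{|I|}\sum_{i\in I}\|A(x;\xi_i)\|.$$

Some $i\in I$ therefore satisfies the hypothesis of Lemma 3.1. This proves the claim.

Stage $k$ starts with $\rho^2\le4^{1-k}$. After at most $4^{1-k}/\gamma_k^2\le\ell_k$ moves, we have $\rho\le2^{-k}$. Use the identity move for the rest of the stage. The triangle inequality shows that consecutive endpoints form links. □

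The number of moves through stage $k$ satisfies

$$m_k:=\sum_{j\le k}\ell_j\le1400\cdot\frac{4^k}{\lambda^2},\qquad\text{and}\qquad\log|W_k|\le m_k\log(n+2).\tag{7}$$

**Theorem 3.1** *Let $n\ge2$ and suppose that (A1)–(A3) hold.*

(i) *If (A4) holds, then with probability at least $1-2n^{-2}$, Algorithm 1 satisfies*

$$\operatorname{gap}(\hat w_n)\le cMD\Bigl(\frac{\log^3n}{n}\Bigr)^{1/4}.$$

(ii) *With or without (A4), the net version satisfies, with probability at least $1-n^{-2}$,*

$$\operatorname{gap}(\hat w_n)\le cMD\sqrt{\frac{N+\log n}{n}}.$$

*In either case, almost surely the bound holds for all large $n$, and every accumulation point of $(\hat w_n)$ belongs to $\mathrm{EP}(C,f)$.*

*Proof* Condition on the first $n$ samples. The probability that some estimate in step 3 fails is at most $n^{-2}(e^{-1}+\sum_{k\ge1}e^{-k})\le n^{-2}$. If none fails, every chain satisfies

$$\|\hat a-\bar A(w_J)\|\le E:=26\sqrt{t_0/n}+78\sum_{k=1}^J2^{-k}\sqrt{t_k/n}.$$

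Its score is then within $E$ of $g(w_J)$. Consequently,

$$g(\hat w_n)\le g(w_J)+2E\qquad\text{for every chain}.\tag{8}$$

(i) A continuous variational inequality on a compact convex set has a solution. Fix a nonrandom $x\in C$ with

$$\langle\bar A(x)+\lambda x,y-x\rangle\ge0\qquad(y\in C).$$

Then $g(x)\le\lambda$.

Form $b:=\lceil2\log_2n\rceil\le4.5\log n$ disjoint groups among the first $n$ indices, each of size at least $n/(2b)$. For each group $I$, Markov's inequality gives

$$\mathbb{P}\bigl[\|A_I(x)-\bar A(x)\|>\tau\bigr]\le\frac{2b}{n\tau^2}\le\frac14,\qquad \mathbb{P}\Bigl[\frac1{|I|}\sum_{i\in I}\|A(x;\xi_i)\|>4\Bigr]\le\frac14.$$

Thus some group satisfies (6) with probability at least $1-2^{-b}\ge1-n^{-2}$. Lemma 3.2 then provides a chain with

$$g(w_J)\le\lambda+2\cdot2^{-J}\le\lambda+16\tau/\lambda\le c\lambda.$$

By (7), $t_k\le c4^k\lambda^{-2}\log n$. Since $J\le c\log n$,

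$$E\le c(J+1)\frac{\sqrt{\log n}}{\lambda\sqrt n}\le c\,\frac{\log^{3/2}n}{\lambda\sqrt n}=c\lambda.$$

Now apply (8).

(ii) Choose $x$ with $g(x)=0$. Its nearest points in the nets form a chain with $g(w_J)\le2/n$. The volume bound $|W_k|\le(1+2^{k+1})^N$ gives $E\le c\sqrt{(N+\log n)/n}$. Again apply (8).

The last assertion follows from the Borel–Cantelli lemma and the continuity of $g$. □

### 3.3 Optimality of the rates

**Theorem 3.2** *For all $N,n\ge1$ and $M,D>0$, there is a set $C$ satisfying (A1) with the following property. For every possibly randomized estimator $\hat w\in C$ based on $n$ samples, some stochastic variational inequality on $C$ satisfies (A2)–(A4) and*

$$\mathbb{P}\Bigl[\operatorname{gap}(\hat w)\ge cMD\min\bigl\{\sqrt{N/n},\,n^{-1/4}\bigr\}\Bigr]\ge\frac14.$$

*If (A4) is dropped, the same statement holds with $\min\{\sqrt{N/n},1\}$ in place of the minimum.*

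We begin with the geometric construction. Let $q_0,\dots,q_K$ be a maximal subset of $\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each vector excludes at most a fraction $e^{-d/8}$ of this cube. Hence

$$K+1\ge e^{d/8}.\tag{9}$$

An *ordering* is a listing $u_0=0,u_1,\dots,u_K$ of $\{0,\dots,K\}$. Its *edges* are $e_j:=(u_j,u_{j+1})$ for $0\le j<K$. Put $m:=2d+2$, and write points of $\mathbb{R}^m$ as $x=(x',x'',z)\in\mathbb{R}^d\times\mathbb{R}^d\times\mathbb{R}^2$.

**Lemma 3.3** *There are absolute constants $\Lambda\ge1$ and $\eta>0$, a unit vector $o\in\mathbb{R}^m$, and $\Lambda$-Lipschitz maps $h_e\colon\mathbb{R}^m\to\mathbb{R}^m$ and $\omega_e\colon\mathbb{R}^m\to[0,1]$, depending only on the edge $e$, such that $\|h_e\|\le2$ and $\omega_e=1$ wherever $h_e\ne0$. For every ordering, the following hold.*

(i) *At each point, at most two of the functions $\omega_{e_j}$ are nonzero.*

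(ii) *The map $T:=o+\sum_jh_{e_j}$ takes values in the closed unit ball.*

(iii) *If $\|T(x)-x\|\le\eta$, then $\|x'-q_{u_K}/\sqrt2\|<1/4$.*

*Proof* **Step 1: a separated curve.** Fix an ordering. Define a unit vector $\psi(t)\in\mathbb{R}^{2d}$ for $t\in[-1/4,K+1/4]$ by

$$\psi(j+s):=\begin{cases}(q_{u_j},\,0),&|s|\le1/4,\\ (\cos\phi\;q_{u_j},\ \sin\phi\;q_{u_{j+1}}),&1/4\le s\le1/2,\quad\phi=2\pi(s-1/4),\\ (\sin\phi\;q_{u_{j+1}},\ \cos\phi\;q_{u_{j+1}}),&1/2\le s\le3/4,\quad\phi=2\pi(s-1/2).\end{cases}$$

This curve is $2\pi$-Lipschitz. If $t-t'$ is a nonzero integer, then $\langle\psi(t),\psi(t')\rangle\le1/2$, and so

$$\|\psi(t)-\psi(t')\|\ge1.\tag{10}$$

Put

$$\Gamma(t):=2^{-1/2}\bigl(\psi(t),\cos2\pi t,\sin2\pi t\bigr)\qquad(0\le t\le K+1/4),$$

and let $\Gamma(t):=o:=\Gamma(0)$ for $t<0$. The curve $\Gamma$ is $2\pi$-Lipschitz and lies on the unit sphere. We claim that

$$\|\Gamma(t)-\Gamma(t')\|\ge1/8\qquad\text{if }t'\ge0\text{ and }t-t'\ge1/8.\tag{11}$$

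If $t-t'$ is at distance at least $1/20$ from the integers, the last two coordinates give distance at least $\sqrt2\sin(\pi/20)>1/8$. Otherwise the nearest integer is nonzero, and (10) gives distance at least $(1-2\pi/20)/\sqrt2>1/8$.

**Step 2: the maps.** Set $\delta:=10^{-3}$ and $\eta:=\delta/4$. Say that $x$ has *time* $t\in[-1/4,K+1/8]$ if $z$ is a positive multiple of $(\cos2\pi t,\sin2\pi t)$ and $\|x-\Gamma(t)\|<3\delta$. By (10), a point has at most one time. Define

$$\Phi(t,r):=\begin{cases}\Gamma(t+1/8),&0\le r\le\delta,\\ \Gamma\bigl(t+(3-2r/\delta)/8\bigr),&\delta\le r\le2\delta,\\ (3-r/\delta)\,\Gamma(t-1/8)+(r/\delta-2)\,o,&2\delta\le r\le3\delta,\\ o,&r\ge3\delta.\end{cases}$$

Let $\kappa(t):=\min\{1,8t_+\}$. Put $\chi_0(t):=1-\kappa(t-1)$ and $\chi_j(t):=\kappa(t-j)-\kappa(t-j-1)$ for $1\le j<K$. If $x$ has time $t$, define

$$h_{e_j}(x):=\chi_j(t)\bigl(\Phi(t,\|x-\Gamma(t)\|)-o\bigr).$$

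If $x$ has no time, put $h_{e_j}(x):=0$.

Apart from $o$, this formula uses $\Gamma$ only on $[j-1/8,j+5/4]$. After translating the parameter by $j$, that piece is determined by $(u_j,u_{j+1})$. The exceptional case $j=0$ is recognized from $u_j=0$. Thus $h_e$ depends only on $e$.

The functions $\Phi$ and $\chi_j$ have absolute Lipschitz constants. At points with a time we have $\|z\|\ge1/2$, so the local branches of the angle have bounded derivatives. The formula vanishes when $\|x-\Gamma(t)\|=3\delta$ or $t=K+1/8$, and no point has a time near $-1/4$. Hence $h_e$ is locally, and therefore globally, Lipschitz with an absolute constant.

Define

$$\omega_e(x):=\bigl(1-\operatorname{dist}(x,\operatorname{supp}h_e)/\delta\bigr)_+.$$

If $\omega_{e_j}(x)>0$, then $x$ is within $4\delta$ of $\Gamma([j,j+9/8])$. By (11), this cannot hold for two indices differing by at least 2. This proves (i).

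We have $\sum_j\chi_j(t)=1-\kappa(t-K)\in[0,1]$. Thus $T(x)$ is a convex combination of points on $\Gamma$, which proves (ii).

**Step 3: approximate fixed points.** We first observe that

$$\|x-\Gamma(t')\|\le\eta,\ \ t'\in[0,K]\quad\Longrightarrow\quad x\text{ has a time }t\ge-\eta\text{ with }\|x-\Gamma(t)\|\le\delta.\tag{12}$$

Indeed, the angle of $z$ differs from $2\pi t'$ by at most $\arcsin(\sqrt2\eta)\le3\eta$. The corresponding $t$ satisfies $|t-t'|\le3\eta/(2\pi)$, so $\|x-\Gamma(t)\|\le4\eta$.

Now let $\|T(x)-x\|\le\eta$. If $x$ had no time, then $T(x)=\Gamma(0)$, contradicting (12). Let $t$ be its time and put $r:=\|x-\Gamma(t)\|$. If $t\ge K-1/4$, then (iii) follows from $r<3\delta$. Suppose instead that $t<K-1/4$, so that $T(x)=\Phi(t,r)$.

If $r\le2\delta$ or $t\le1/8$, then $T(x)\in\Gamma([0,K])$. By (12) and uniqueness of the time, $r\le\delta$ and $t\ge-\eta$. Hence $T(x)=\Gamma(t+1/8)$, and (11) gives

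$$\|T(x)-x\|\ge1/8-2\pi\eta-\delta>\eta.$$

If $r>2\delta$ and $t>1/8$, then $T(x)$ lies on the segment from $\Gamma(0)$ to $\Gamma(t-1/8)$. Both endpoints are unit vectors at distance at least $1/8$ from $\Gamma(t)$. Therefore

$$\|T(x)-x\|\ge\langle\Gamma(t),x-T(x)\rangle\ge(1-3\delta)-\Bigl(1-\frac1{128}\Bigr)>\eta.$$

Both cases are contradictions, which proves (iii). □

*Proof of Theorem 3.2* Put $d:=\lfloor\min\{(N-3)/2,\sqrt n\}\rfloor$, and first assume $d\ge23$. Set $p:=d/(32n)$. We work on

$$C:=\{X=(x,s)\in\mathbb{R}^m\times\mathbb{R}:\ \|x\|\le1,\ |s|\le1\},$$

regarded as a subset of $\mathbb{R}^N$, and rescale in Step 3.

**Step 1: the samples.** Fix an ordering. Each sample has one of two types, with equal probabilities.

A sample of the first type is (2), in dimension $m+1$, with

$$G(X):=(x-o,0)+24\Lambda s\,(x,1).$$

Its law does not depend on the ordering.

For the second type, form a set $S$ by retaining each edge of the ordering independently with probability $p$. Define

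$$h_S:=\sum_{e\in S}h_e,\qquad \varphi_S(x):=\max\Bigl\{1,\ p^{-1}\max_{e\in S}\omega_e(x)\Bigr\},$$

$$A(X;S):=\varphi_S(x)\,\bigl(4\Lambda x-h_S(x),\ 4\Lambda\bigr),$$

with $\varphi_\emptyset:=1$. By Lemma 3.3(i), $h_S$ is $4\Lambda$-Lipschitz. Thus $A(\cdot\,;S)$ is a positive multiple of a monotone operator. Both types satisfy (A4).

**Step 2: approximate equilibria identify $u_K$.** We have $\varphi_Sh_S=h_S/p$. Lemma 3.3(i) also gives $\bar\varphi(x):=\mathbb{E}\varphi_S(x)\in[1,3]$. Consequently,

$$2\bar A(X)=(x-T(x),0)+\nu\,(x,1),\qquad \nu:=24\Lambda(s-s_0),\quad s_0:=-\bar\varphi(x)/6.$$

Both $(x,s_0)$ and $(T(x),s)$ belong to $C$. Testing the gap at these points gives

$$2g(X)\ge\frac{\nu^2}{24\Lambda},\qquad 2g(X)\ge\|x-T(x)\|^2-|\nu|\,\|x-T(x)\|.$$

It follows that $\|x-T(x)\|^2\le4g(X)+\nu^2\le52\Lambda g(X)$.

The vectors $q_u/\sqrt2$ are at least $1/\sqrt2$ apart. By Lemma 3.3(iii), any $X$ with $g(X)\le g_0:=\eta^2/(52\Lambda)$ therefore determines $u_K$.

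**Step 3: moments.** For the first type, (3) bounds the second moment and the squared mean-square Lipschitz constant by $cd$.

For the second type, fix two points of $C$. At most four edges have $\omega_e\ne0$ at either point. With probability at least $1-4p$, none of them is retained, and the sample agrees with $4\Lambda(x,1)$ at both points. In all cases, its norm and Lipschitz constant on $C$ are at most $c/p$. Both moment bounds are therefore $c/p$.

Since $d^2\le n$, the bounds for the mixture are $cn/d$. Rescale $C$ to diameter 1 and multiply the operators by a small absolute multiple of $\sqrt{d/n}$. Then (A3) holds with $M=D=1$, and the threshold $g_0$ becomes $c\sqrt{d/n}$.

**Step 4: the samples do not identify $u_K$.** Choose the ordering uniformly at random. Give the estimator $n$ independent edge sets $S_1,\dots,S_n$. It can simulate the original samples from these, because $h_e$ and $\omega_e$ depend only on $e$.

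Let $U$ be the number of edges appearing in none of the sets. Then $U$ is binomial with parameters $K$ and $(1-p)^n$. Every ordering containing the observed edges has the same likelihood,

$$\prod_{i=1}^np^{|S_i|}(1-p)^{K-|S_i|}.$$

The observed edges divide $\{0,\dots,K\}$ into $U+1$ directed paths, including singletons. The consistent orderings put the path containing $0$ first and permute the other $U$ paths arbitrarily. If $U\ge1$, the conditional law of $u_K$ is thus uniform on $U$ endpoints.

By (9) and $(1-p)^n\ge e^{-2pn}=e^{-d/16}$, the probability of identifying $u_K$ is at most

$$\mathbb{E}\frac{2}{U+1}\le\frac{2}{(K+1)(1-p)^n}\le2e^{-d/16}\le\frac12.$$

For some ordering, the gap therefore exceeds $c\sqrt{d/n}$ with probability at least $1/2$. This is the required bound.

**Step 5: the remaining cases.** If (A4) is dropped, replace the first type by the deterministic operator $G$. The moment bounds are then $c/p$ without the restriction $d^2\le n$. The same proof applies with $d:=\lfloor\min\{(N-3)/2,n\}\rfloor$.

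If $d<23$ in either construction, it suffices to prove a lower bound $c/\sqrt n$. Take $C=[-1/2,1/2]$ and $A(x;\xi)=\xi\in\{\pm1\}$, where $\mathbb{E}\xi=\pm a$ and $a:=1/(4\sqrt n)$. The two gaps are $a(1/2\pm x)$, so at every $x$ one of them is at least $a/2$. The laws of the $n$ samples have relative entropy at most $4na^2=1/4$, and hence total variation distance below $1/2$. Under one of them, the gap is at least $a/2$ with probability at least $1/4$. □

**Remark 3.1** Every pseudomonotone sample in this proof has the form $\varphi(X)B(X)$ with $\varphi>0$ and $B$ monotone. Replacing $B(X)$ by $B(X)+\beta X$, with $\beta>0$, makes it strictly pseudomonotone. The changes in the moment bounds and the gap tend to zero uniformly as $\beta\to0$. The lower bound therefore also holds under the strict pseudomonotonicity assumed in [9, Theorem 3.1(iii)].

## 4 Application to expected risk minimization

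### 4.1 Regularized sample average approximation

Algorithm 1 examines exponentially many chains. Under almost sure bounds, the chains are needed only in the analysis. Write $A_n:=A_{\{1,\dots,n\}}$.

**Theorem 4.1** *Suppose that (A1), (A2), and (A4) hold, and that almost surely $A(\cdot\,;\xi)$ is bounded by $M$ and $(M/D)$-Lipschitz on $C$. Fix $w_0\in C$ and $n\ge2$, and take $\lambda,\tau$ from (4). With probability at least $1-n^{-2}$, every $x\in C$ satisfying*

$$\Bigl\langle A_n(x)+\frac{\lambda M}{D}(x-w_0),\,y-x\Bigr\rangle\ge-\tau M\|y-x\|\qquad(y\in C)\tag{13}$$

*has $\operatorname{gap}(x)\le cMD(\log^3n/n)^{1/4}$.*

*Proof* Normalize so that $w_0=0$ and $M=D=1$, and put $\Delta:=A_n-\bar A$. For at most $n$ independent centered vectors of norm at most $B$, the bounded differences inequality [3] gives

$$\mathbb{P}\Bigl[\Bigl\|\sum_iZ_i\Bigr\|>B\sqrt n\,(1+\sqrt{2t})\Bigr]\le e^{-t}.\tag{14}$$

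Fix a sequence of move labels through stage $k$. It determines $w_{k-1}$ and $w_k$ from at most $m_k$ named samples. Condition on those samples, and suppose that the two points form a link.

The vector $n(\Delta(w_k)-\Delta(w_{k-1}))$ is a sum of $n$ terms of norm at most $B:=6\cdot2^{-k}$. The named samples contribute at most $B\min\{m_k,n\}\le B\sqrt{nm_k}$. The other terms are independent and centered. Apply (14) with $t=m_k\log(n+2)+k+2\log n$, and take a union bound over all label sequences and stages. Apply it also to $\Delta(0)$ with $t=1+2\log n$.

By (7), with probability at least $1-n^{-2}$ we have $\|\Delta(0)\|\le c\sqrt{\log n/n}$ and

$$\|\Delta(w_k)-\Delta(w_{k-1})\|\le c\,\frac{\sqrt{\log n}}{\lambda\sqrt n}$$

for all links produced in this way.

Any $x$ satisfying (13) also satisfies (6). Sum the preceding estimates along the chain from Lemma 3.2. Since $\Delta$ is 2-Lipschitz,

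$$\|\Delta(x)\|\le c(J+1)\frac{\sqrt{\log n}}{\lambda\sqrt n}+2\cdot2^{-J}\le c\lambda.$$

Finally, (13) gives $g(x)\le\|\Delta(x)\|+\lambda+\tau\le c\lambda$. □

### 4.2 Pseudoconvex losses

The gradient of a differentiable pseudoconvex function is pseudomonotone. Taking $F(x,y;\xi)=\langle\nabla\theta(x;\xi),y-x\rangle$ gives the following consequence.

**Corollary 4.1** *Let (A1) hold and $n\ge2$. Suppose that almost every loss $\theta(\cdot\,;\xi)$ is differentiable and pseudoconvex, with gradient bounded by $M$ and $(M/D)$-Lipschitz on $C$. With probability at least $1-n^{-2}$, every stationary point $x$ of*

$$\frac1n\sum_{i=1}^n\theta(w;\xi_i)+\frac{\lambda M}{2D}\|w-w_0\|^2$$

*over $C$ satisfies*

$$\max_{y\in C}\bigl\langle\mathbb{E}[\nabla\theta(x;\xi)],x-y\bigr\rangle\le cMD\Bigl(\frac{\log^3n}{n}\Bigr)^{1/4}.$$

The guarantee covers all stationary points at once, and so does not depend on the training method. The uniform gradient bounds in [15] depend on the dimension, while the dimension-free applications in [6] use generalized linear structure. Corollary 4.1 needs neither. It concerns stationarity, not global optimality, and faster methods exist for finding a single stationary point [5]. It does not cover the capped-$\ell^1$ loss in [9], which is not differentiable.

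## 5 Conclusion and future work

Under second-moment and mean-square Lipschitz bounds, stochastic equilibrium problems with pseudomonotone samples have worst-case sample complexity $\min\{N,\epsilon^{-2}\}\epsilon^{-2}$, up to logarithmic factors. No common solution of the samples and no Minty solution of the expected problem is required.

Three questions remain. The first is whether the logarithmic factors can be removed. The second is the optimal exponent under the almost sure bounds of Theorem 4.1. Our lower bound uses samples with rare large values, so it does not prove optimality in that smaller class. The third is the sample complexity for nonsmooth bifunctions whose subgradients fail (A3).

## References

1. Alacaoglu, A., Kim, J.-H.: Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531 (2026)
2. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Mathematical Programming **199**, 165–214 (2023)
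3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
4. Dudley, R.M.: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. Journal of Functional Analysis **1**, 290–330 (1967)
5. Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In: NeurIPS (2018)
6. Foster, D.J., Sekhari, A., Sridharan, K.: Uniform convergence of gradients for non-convex learning and optimization. In: NeurIPS (2018)
7. Hazan, E., Levy, K.Y., Shalev-Shwartz, S.: Beyond convexity: Stochastic quasi-convex optimization. In: NeurIPS (2015)
8. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity **5**, 379–416 (1989)
9. Iiduka, H.: Inexact stochastic subgradient projection method for stochastic equilibrium problems with nonmonotone bifunctions: Application to expected risk minimization in machine learning. Journal of Global Optimization **80**, 479–505 (2021)
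10. Iusem, A.N., Jofré, A., Oliveira, R.I., Thompson, P.: Extragradient method with variance reduction for stochastic variational inequalities. SIAM Journal on Optimization **27**, 686–724 (2017)
11. Iusem, A.N., Sosa, W.: Iterative algorithms for equilibrium problems. Optimization **52**, 301–316 (2003)
12. Ji, Y., Lan, G., Zhu, J.: Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188 (2026)
13. Lin, P.K., Sternfeld, Y.: Convex sets with the Lipschitz fixed point property are compact. Proceedings of the American Mathematical Society **93**, 633–639 (1985)
14. Littlestone, N., Warmuth, M.K.: Relating data compression and learnability. Technical report, University of California, Santa Cruz (1986)
15. Mei, S., Bai, Y., Montanari, A.: The landscape of empirical risk for nonconvex losses. Annals of Statistics **46**, 2747–2774 (2018)
16. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
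17. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata, pp. 615–622 (1962)
18. Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: FOCS, pp. 258–265 (2016)
19. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming: Modeling and Theory, 2nd edn. SIAM (2014)
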